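\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\Ball}{\mathbb B}
\newcommand{\I}{\mathcal I}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Sharp sum rules of the generalized concave Kurdyka-\L ojasiewicz property}
\author{Claude}
\date{Autonomous unpublished manuscript}
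\maketitle

\begin{abstract}\noindent
Wang and Wang proved a sum rule for the generalized concave Kurdyka-\L ojasiewicz (KL) property under a uniform regularity condition on subgradients. We extend it to lower semicontinuous summands and to a regularity constant that may degenerate, and we find the optimal desingularizing function in that setting. For convex summands with a common minimizer we then remove the condition on subgradients. In the plane, the sum always has the KL property. In dimension $n\geq3$ we give necessary and sufficient integral tests for the sum rule to hold when the solution sets are linearly regular. At an isolated minimizer, the worst exact modulus of the sum is comparable to the Hadamard fractional integral of order $1-2/n$ of the desingularizing function of the summands.
\end{abstract}

\section{Introduction}\label{sec:intro}
We work in
\[\Rn\text{ with its usual inner product }\ip{\cdot}{\cdot}\text{ and norm }\norm{\cdot}.\]
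The closed unit ball is $\Ball$, Lebesgue measure is $\vol$, and $\overline\R=(-\infty,\infty]$. We write $\dist(x,K)$ for the distance from $x$ to a set $K$, and use brackets such as $[f\leq t]$ for sets defined by inequalities on a function. Given $\eta\in(0,\infty]$, let $\Phi_\eta$ consist of the continuous, strictly increasing and \emph{concave} functions $\varphi:[0,\eta)\to\R$ with $\varphi(0)=0$. The left derivative $\varphi'_-$ of such a function is positive, nonincreasing and left-continuous on $(0,\eta)$. Our subject is the following notion from \cite{WWmod}.

\begin{defn}
A proper lower semicontinuous (lsc) function $f:\Rn\to\overline\R$ has the generalized concave KL property at $\bar x\in\dom f$, with respect to a neighborhood $U$ of $\bar x$, $\eta\in(0,\infty]$ and $\varphi\in\Phi_\eta$, if
\begin{equation}\label{eq:KL}
\varphi'_-\big(f(x)-f(\bar x)\big)\norm{u}\geq1\quad\text{for all }x\in U\cap[0<f-f(\bar x)<\eta],\ u\in\partial f(x).
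\end{equation}
Here $\partial f$ is the limiting subdifferential. We call $\varphi$ a desingularizing function, and we say ``KL property'' for short.
\end{defn}

Desingularizing functions govern the length and the speed of descent sequences \cite{BDLM,BNPS}, so one wants to compute them from the building blocks of an objective. Li and Pong \cite{LP} developed such a calculus for $\varphi(t)=ct^{1-\theta}$, where $\theta\in[0,1)$ is called the KL exponent. Later rules for exponents cover inf-projections \cite{YLP}, and compositions of constant rank and symmetries \cite{JO}.

For sums and general desingularizing functions, the strongest rule known to us is that of Wang and Wang \cite[Theorem 3.3]{WW}. They consider continuous $f_1,\dots,f_m$, at most one of which is not locally Lipschitz, with strictly concave desingularizing functions $\varphi_i$ at a point $\bar x$ interior to each $\dom\partial f_i$. Assuming that
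\begin{equation}\label{eq:WW}
\Big\lVert\sum_{i=1}^mu_i\Big\rVert\geq\alpha\sum_{i=1}^m\norm{u_i}\quad\text{for all }x_1,\dots,x_m\text{ near }\bar x\text{ and }u_i\in\partial f_i(x_i),
\end{equation}
with a constant $\alpha>0$, they show that $\sum_if_i$ is desingularized by
\begin{equation}\label{eq:WWphi}
\varphi_{\rm W}(t)=\frac1\alpha\int_0^t\max_i(\varphi_i)'_-(s/m)\,ds.
\end{equation}
Condition \eqref{eq:WW} is restrictive: it fails even for $f_1(x)=f_2(x)=x^2$.

For convex summands with a common minimizer there is a second route, through error bounds. If each summand is desingularized by $\varphi$ and the solution sets are linearly regular, then the sum has an error bound with residual a multiple of $\varphi$; see \cite[Theorem 5]{BNPS}. By a theorem of Bolte, Daniilidis, Ley and Mazet \cite[Theorem 30]{BDLM}, the sum then has the KL property provided that
\begin{equation}\label{eq:Dini}
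\int_0\frac{\varphi(s)}s\,ds<\infty,
\end{equation}
where $\int_0$ means integration over a small interval $(0,\delta)$. Error bounds alone do not imply the KL property, even in the plane \cite[Theorem 28]{BNPS}.

\emph{The aim of this paper is to determine exactly how much a desingularizing function can deteriorate under addition.} These are the \textbf{main contributions}:
\begin{itemize}
\item Theorem~\ref{thm:general} extends \cite[Theorem 3.3]{WW} to lsc summands and arbitrary $\varphi_i\in\Phi_{\eta_i}$. It replaces \eqref{eq:WW} by a local condition whose constant may tend to zero with the level. Under \eqref{eq:WW}, its desingularizing function is at most $\frac{1+\alpha}2\varphi_{\rm W}$. Theorem~\ref{thm:optimal} shows that the new function is optimal for $\alpha<1$, including the multiplicative constant.

\item Theorem~\ref{thm:convex} is a sum rule for convex functions with a common minimizer that needs no condition on subgradients. For $n\leq2$ it shows that the KL property always passes to the sum, without any qualification condition.

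\item Theorem~\ref{thm:sharp} gives matching lower bounds. As a result (Corollary~\ref{cor:table}), for convex summands desingularized by $\varphi$ and with linearly regular solution sets, the sum rule is valid \emph{if and only if} $\varphi$ passes the test in Table~\ref{tab}. Thus \eqref{eq:Dini} can be weakened in every case but one, and in that case it is necessary.
\end{itemize}

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{2.3}
\begin{tabular}{c|c|c}
&the sum has a unique minimizer&arbitrary solution set\\\hline
$n\leq2$&no condition&no condition\\
$n=3$&$\displaystyle\int_0\frac{\varphi(s)\,ds}{s\ln^{2/3}(1/s)}<\infty$&$\displaystyle\int_0\frac{\varphi(s)^{2/3}\,ds}{s\ln^{2/3}(1/s)}<\infty$\\
$n\geq4$&$\displaystyle\int_0\frac{\varphi(s)\,ds}{s\ln^{2/n}(1/s)}<\infty$&$\displaystyle\int_0\frac{\varphi(s)\,ds}s<\infty$
\end{tabular}
\caption{Exact conditions for the convex sum rule in $\Rn$.}\label{tab}
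\end{table}

Section~\ref{sec:prelim} recalls the tools we need. Section~\ref{sec:main} contains the sum rules, their sharpness and two examples. Section~\ref{sec:concl} lists some open questions, and three auxiliary lemmas are proved in the Appendix.

\section{Preliminaries and facts}\label{sec:prelim}
Our notation for subgradients is that of \cite{RW}. The symbol $x^k\xrightarrow{f}x$ means that $x^k\to x$ and $f(x^k)\to f(x)$.

\begin{defn}
Let $f:\Rn\to\overline\R$ and $x\in\dom f$. The Fr\'echet subdifferential $\hat\partial f(x)$ is the set of $u$ such that $f(y)\geq f(x)+\ip u{y-x}+o(\norm{y-x})$. The limiting subdifferential $\partial f(x)$ is the set of limits of sequences $u^k\in\hat\partial f(x^k)$ with $x^k\xrightarrow fx$.
\end{defn}

For convex $f$, both sets equal the subdifferential of convex analysis. In finite dimensions, the weak fuzzy sum rule reads as follows.

\begin{fact}[{\cite[Section 3.3]{BZ}}]\label{fact:fuzzy}
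Let $f_1,\dots,f_m:\Rn\to\overline\R$ be lsc and finite at $x$, and let $u\in\hat\partial(\sum_if_i)(x)$. Then there are $x_i^k\xrightarrow{f_i}x$ and $u_i^k\in\hat\partial f_i(x_i^k)$ with $\sum_iu_i^k\to u$.
\end{fact}

\begin{defn}[\cite{WWmod}]\label{def:modulus}
The exact modulus of $f$ at $\bar x$ with respect to $U$ and $\eta$ is $\tilde\varphi(t)=\int_0^th(s)\,ds$, $0\leq t<\eta$, where
\[h(s)=\sup\big\{1/\norm u:\ x\in U,\ s\leq f(x)-f(\bar x)<\eta,\ u\in\partial f(x)\big\}.\]
We allow infinite values, with $1/0=\infty$ and $\sup\varnothing=0$.
\end{defn}

The function $h$ is nonincreasing, and \eqref{eq:KL} is equivalent to $\varphi'_-\geq h$. This gives the next fact.

\begin{fact}[{cf.\ \cite[Proposition 3.9]{WWmod}}]\label{fact:modulus}
Every desingularizing function with respect to $U$ and $\eta$ majorizes $\tilde\varphi$. Conversely, if $\tilde\varphi$ is finite, then $t\mapsto\tilde\varphi(t)+\varepsilon t$ is a desingularizing function for every $\varepsilon>0$.
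\end{fact}

Closed sets $S_1,\dots,S_m$ are \emph{linearly regular} at $\bar x\in\bigcap_iS_i$ if for some $\kappa>0$
\begin{equation}\label{eq:linreg}
\dist\Big(x,\bigcap_iS_i\Big)\leq\kappa\max_i\dist(x,S_i)\quad\text{for all $x$ near }\bar x.
\end{equation}
Finally, for nondecreasing $F\geq0$ and $\beta\in(0,1]$ we put
\[\I_\beta F(t)=\int_0^t\Big(\ln\frac ts\Big)^{\beta-1}F(s)\frac{ds}s=\int_0^\infty F(te^{-u})u^{\beta-1}\,du.\]
Up to the factor $\Gamma(\beta)$, this is the Hadamard fractional integral of order $\beta$. For any $t>0$, it is finite exactly when $\int_0F(s)\ln^{\beta-1}(1/s)\,ds/s<\infty$.

\section{Sum rules of the generalized concave KL property}\label{sec:main}
Throughout this section $m\geq2$. We first treat nonconvex summands. For $\alpha\in(0,1]$ and $a\in[0,\infty)^m$ let
\[\nu_\alpha(a)=\max\Big\{\alpha\sum_ia_i,\ \frac{2\alpha}{1+\alpha}\max_ia_i\Big\},\]
which is nondecreasing in $\alpha$ and in each $a_i$. Fix $\varphi_i\in\Phi_{\eta_i}$, a positive $\eta\leq\min_i\eta_i$ and a nondecreasing function $\alpha:(0,\eta)\to(0,1]$. Put $\psi_i=1/(\varphi_i)'_-$ on $(0,\eta_i)$ and $\psi_i(0)=0$, and define for $t\in(0,\eta)$
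\begin{equation}\label{eq:psi}
\psi(t)=\min_{\substack{s_1+\dots+s_m=t\\s_i\geq0}}\nu_{\alpha(t)}\big(\psi_1(s_1),\dots,\psi_m(s_m)\big),\qquad\varphi_\alpha(t)=\int_0^t\frac{ds}{\psi(s)}.
\end{equation}
Each $\psi_i$ is nondecreasing and lsc. Hence the minimum is attained, and $\psi$ is positive and nondecreasing.

\begin{theorem}\label{thm:general}
Let $f_1,\dots,f_m:\Rn\to\overline\R$ be lsc and finite at $\bar x$, and let $f=\sum_if_i$. Let $U\ni\bar x$ be open and set $V=U\cap[0<f-f(\bar x)<\eta]$. Assume the following.
\begin{itemize}
\item[(a)] Each $f_i$ has the KL property at $\bar x$ with respect to $U$, $\eta_i$ and $\varphi_i$, and $f_i-f_i(\bar x)<\eta_i$ on $V$.
\item[(b)] If $x\in V$, $x_i^k\xrightarrow{f_i}x$, $u_i^k\in\hat\partial f_i(x_i^k)$ and the sequence $(\sum_iu_i^k)_k$ is bounded, then
\[\liminf_{k\to\infty}\Big(\Big\lVert\sum_iu_i^k\Big\rVert-\alpha\big(f(x)-f(\bar x)\big)\sum_i\norm{u_i^k}\Big)\geq0.\]
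\end{itemize}
If $\varphi_\alpha$ is finite, then $f$ has the KL property at $\bar x$ with respect to $U$, $\eta$ and $\varphi_\alpha$. If $\alpha$ is constant, then $\varphi_\alpha\leq\frac{1+\alpha}2\varphi_{\rm W}<\infty$.
\end{theorem}

\begin{proof}
Let $x\in V$ and $t=f(x)-f(\bar x)$. Consider first $u\in\hat\partial f(x)$, and take $x_i^k$ and $u_i^k$ from Fact~\ref{fact:fuzzy}. By (b), $\limsup_k\alpha(t)\sum_i\norm{u_i^k}\leq\norm u$. So along a subsequence $u_i^k\to u_i$ for each $i$, where
\[\sum_iu_i=u,\qquad\norm u\geq\alpha(t)\sum_i\norm{u_i}.\]
Put $s_i=\max\{f_i(x)-f_i(\bar x),0\}<\eta_i$. If $s_i>0$, then (a) gives $\norm{u_i^k}\geq\psi_i(f_i(x_i^k)-f_i(\bar x))$ for large $k$. As $\psi_i$ is lsc, we get $\norm{u_i}\geq\psi_i(s_i)$, and this is also true when $s_i=0$. By Lemma~\ref{lem:gauge}(i),
\[\norm u\geq\nu_{\alpha(t)}\big(\psi_1(s_1),\dots,\psi_m(s_m)\big)\geq\psi(t).\]
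The second inequality holds because $\sum_is_i\geq t$, so the $s_i$ can be decreased until their sum is $t$.

Now let $u\in\partial f(x)$. It is a limit of Fr\'echet subgradients at points $x^k\xrightarrow fx$, and these points eventually lie in $V$. Therefore
\[\norm u\geq\lim_{s\uparrow t}\psi(s)=\frac1{(\varphi_\alpha)'_-(t)}.\]
Since $1/\psi$ is positive and nonincreasing, $\varphi_\alpha\in\Phi_\eta$, and the first assertion follows. For the second, every splitting in \eqref{eq:psi} has some $s_i\geq t/m$, whence $\psi(t)\geq\frac{2\alpha}{1+\alpha}\min_i\psi_i(t/m)$. Also $\varphi_{\rm W}(t)\leq\frac m\alpha\sum_i\varphi_i(t/m)<\infty$.
\end{proof}

\begin{remark}\label{rem:general}
(i) The bound $f_i-f_i(\bar x)<\eta_i$ in (a) holds for small $U$ if the $f_i$ are continuous, and the proof in \cite{WW} makes the same reduction. For lsc summands it holds for small $U$ as soon as $\eta<\min_i\eta_i$. Since \eqref{eq:WW} implies (b), Theorem~\ref{thm:general} contains \cite[Theorem 3.3]{WW}.

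(ii) Suppose that all summands but one are locally Lipschitz around each point of $V$. Then each sequence $(u_i^k)_k$ in (b) is bounded. Passing to subsequences, we see that (b) follows from the one-point condition
\begin{equation}\label{eq:pointwise}
\Big\lVert\sum_iu_i\Big\rVert\geq\alpha\big(f(x)-f(\bar x)\big)\sum_i\norm{u_i}\quad\text{for all }x\in V,\ u_i\in\partial f_i(x).
\end{equation}
For $f_1(x)=f_2(x)=x^2$, this holds with $\alpha\equiv1$.
\end{remark}

The function $\varphi_\alpha$ cannot be improved by any constant factor, however much the neighborhood is shrunk.

\begin{theorem}\label{thm:optimal}
Let $\varphi_i$, $\eta$ and $\alpha$ be as above, with $\alpha(t)<1$ for all $t$. There are continuous $f_1,\dots,f_m:\R^2\to\R$ satisfying (a) and (b) with $\bar x=0$ and $U=\R^2$ such that the following holds for $f=\sum_if_i$. If $\varphi_\alpha$ is infinite, then $f$ fails the KL property at $0$. Otherwise, the exact modulus of $f$ with respect to any neighborhood of $0$ and any $\eta'\leq\eta$ satisfies $\tilde\varphi(t)/\varphi_\alpha(t)\to1$ as $t\downarrow0$.
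\end{theorem}

\begin{proof}
Fix $t_1\in(0,\eta)$ and let $t_k=t_1/k$. Let $(s_{ik})_i$ be an optimal splitting of $t_k$ in \eqref{eq:psi}. Lemma~\ref{lem:gauge}(ii) provides $u_{ik}\in\R^2$ with
\[\norm{u_{ik}}\geq\psi_i(s_{ik}),\qquad\Big\lVert\sum_iu_{ik}\Big\rVert=\psi(t_k)=\alpha(t_k)B_k,\quad\text{where }B_k=\sum_i\norm{u_{ik}}.\]
Let $p_k=(2^{-k},0)$ and $\varepsilon_k=\min\{2^{-k-2},(t_k-t_{k+1})/m\}$. Choose $r_k\in(0,2^{-k-2}]$ with $r_kB_k\leq\varepsilon_k$. The discs $D_k=p_k+r_k\Ball$ are pairwise disjoint. On $D_k$ define
\[\ell_{ik}(x)=s_{ik}-\varepsilon_k+\ip{u_{ik}}{x-p_k},\qquad w_k(x)=-\norm x+M_k(r_k-\norm{x-p_k}),\]
with $M_k$ so large that $w_k(p_k)>t_k$ and $(1-\alpha(t_k))(M_k-1)\geq2B_k$. Set $f_i=\min\{\ell_{ik},w_k\}$ on $D_k$, and $f_i(x)=-\norm x$ outside the discs. On $D_k$ we have $-\norm x<-2\varepsilon_k\leq\ell_{ik}(x)\leq s_{ik}$. Hence $f_i$ is continuous on $\R^2$, is locally Lipschitz away from $0$, and satisfies $f_i<\eta$.

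A point $x$ where some $f_i$ is positive is interior to some $D_k$. Near $p_k$ we have $f_i=\ell_{ik}$. At the other interior points, $\partial f_i(x)\subseteq\{u_{ik},\nabla w_k(x)\}$ and $\norm{\nabla w_k(x)}\geq M_k-1\geq B_k$. Thus all subgradients of $f_i$ at $x$ have norm at least $\psi_i(s_{ik})$, and (a) follows from $f_i(x)\leq s_{ik}$.

Next take $u_i\in\partial f_i(x)$. If $u_i=u_{ik}$ for all $i$, then $\norm{\sum_iu_i}=\alpha(t_k)\sum_i\norm{u_i}$. Otherwise, the $u_i$ that differ from $u_{ik}$ all equal $\nabla w_k(x)$, so
\[\Big\lVert\sum_iu_i\Big\rVert\geq\sum_i\norm{u_i}-2B_k\geq\alpha(t_k)\sum_i\norm{u_i}.\]
Since $f(x)\leq t_k$, this proves \eqref{eq:pointwise}, and hence (b).

Finally, $t_{k+1}\leq f(p_k)\leq t_k$ and $\norm{\nabla f(p_k)}=\psi(t_k)$. Fix $\lambda>1$. For large $k$ and $s\in(t_{k+2},t_{k+1}]$, the function $h$ of Definition~\ref{def:modulus} satisfies $h(s)\geq1/\psi(t_k)\geq1/\psi(\lambda s)$. So $\tilde\varphi(t)\geq\varphi_\alpha(\lambda t)/\lambda\geq\varphi_\alpha(t)/\lambda$ for small $t$. Both claims now follow from Fact~\ref{fact:modulus} and Theorem~\ref{thm:general}.
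\end{proof}

\begin{corollary}
Let $\eta\leq1$, $\varphi_i(t)=t^{1-\theta}/(1-\theta)$ and $\alpha(t)=t^\beta$, where $\theta\in[0,1)$ and $\beta>0$. If $\theta+\beta<1$, then (a) and (b) imply that $f$ has KL exponent $\theta+\beta$, and no smaller exponent is valid in general. If $\theta+\beta\geq1$, they do not imply the KL property.
\end{corollary}

\begin{proof}
Subadditivity of $\psi_i$ and the splitting $(t,0,\dots,0)$ give $t^{\theta+\beta}\leq\psi(t)\leq2t^{\theta+\beta}$. Apply Theorems~\ref{thm:general} and~\ref{thm:optimal}.
\end{proof}

We turn to convex summands, whose subgradients will be allowed to cancel freely. As in \cite{BDLM}, we study the KL property through the Hausdorff distances between sublevel sets. The key point is that an intersection of convex sets can move much faster than the sets themselves only at an edge, and that a moving edge sweeps out a large volume in a parallel body. Measuring caps on a parallel body is a device from polytopal approximation \cite{Dudley,BI}. An ordinary cap of depth $d$ has volume of order $d^{(n+1)/2}$, and the edge improves this to $d^{n/2}$.

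\begin{lemma}\label{lem:edge}
Let $A_1,\dots,A_m\subseteq\Rn$ be closed convex sets with $L=\bigcap_iA_i\neq\varnothing$. Suppose that $d=\dist(x,L)$ satisfies $0<d\leq R$ and $d\geq2\max_i\dist(x,A_i)$. Then $n\geq2$, and
\[\vol\big((x+R\Ball)\setminus(L+R\Ball)\big)\geq c_n(Rd)^{n/2},\]
where $c_n>0$ depends only on $n$.
\end{lemma}

\begin{proof}
Let $y$ be the projection of $x$ onto $L$, and let $e=(x-y)/d$. Some $A_i$ misses the segment $(y,x]$, since otherwise $L$ would contain a point of that segment by convexity. Separate this $A_i$ from $(y,x]$. Because $y\in A_i$, we obtain a unit vector $w$ with $\ip w{z-y}\leq0$ for all $z\in A_i$ and $\ip we\geq0$. Then $d\ip we\leq\dist(x,A_i)\leq d/2$. So the angle between $e$ and $w$ lies in $[\pi/3,\pi/2]$, which forces $n\geq2$.

Let $P$ be the plane spanned by $e$ and $w$. For $\theta\in[0,\pi/3]$, let $v_\theta\in P$ be obtained by rotating $e$ towards $w$ through the angle $\theta$. It is a nonnegative combination of $e$ and $w$, so $\ip{v_\theta}{\cdot-y}\leq0$ on $L$. Consider the points
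\[z=x+\rho v_\theta+\zeta,\qquad0\leq\theta\leq\frac\pi3,\quad R-\frac d2<\rho\leq R-\frac d4,\quad\zeta\in P^\perp,\quad\norm\zeta^2\leq\frac{Rd}4.\]
They satisfy $\norm{z-x}^2\leq R(R-d/4)+Rd/4=R^2$ and $\ip{v_\theta}{z-y}=d\cos\theta+\rho>R$. Hence they lie in $(x+R\Ball)\setminus(L+R\Ball)$. They fill a set of volume at least $\frac\pi3\cdot\frac R2\cdot\frac d4\cdot\mathrm v_{n-2}(Rd/4)^{(n-2)/2}$, where $\mathrm v_{n-2}$ is the volume of the unit ball of $\R^{n-2}$ and $\mathrm v_0=1$.
\end{proof}

In the next theorem the summands share one desingularizing function. Given individual ones, we may take $\varphi(t)=\int_0^t\max_i(\varphi_i)'_-(s)\,ds$.

\begin{theorem}\label{thm:convex}
Let $f_1,\dots,f_m:\Rn\to\overline\R$ be proper, lsc and convex, with a common minimizer $\bar x$. Suppose that each $f_i$ has the KL property at $\bar x$ with respect to $D$, $\eta$ and $\varphi$, where $D$ is a closed ball centered at $\bar x$. Put $f=\sum_if_i$, $S=\argmin f$, $\sigma=\max_{x\in S\cap D}\norm{x-\bar x}$ and
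\[\omega(t)=\max\{\dist(x,S):\ x\in D,\ f_i(x)-f_i(\bar x)\leq t\text{ for all }i\}.\]
Let $\tilde\varphi$ be the exact modulus of $f$ at $\bar x$ with respect to $D$ and $\eta$. Then the following hold on $(0,\eta)$, with $C$ depending only on $n$ and $m$.
\begin{itemize}
\item[(i)] If $n\leq2$, then $\tilde\varphi\leq C(\varphi+\omega)$. In particular, $f$ has the KL property at $\bar x$.
\item[(ii)] If $n\geq3$ and $\gamma=1-2/n$, then
\[\tilde\varphi\leq C\Big(\varphi+\I_\gamma\big[\omega^{2/n}(\sigma+\omega)^\gamma\big]\Big).\]
In particular, $f$ has the KL property at $\bar x$ whenever the integral converges.
\end{itemize}
\end{theorem}

\begin{proof}
Normalize so that $\bar x=0$ and $f_i(0)=0$. Let $q=2m$, and for $s\in(0,\eta)$ put
\[K(s)=D\cap\bigcap_i[f_i\leq s],\qquad d(s)=\max_{x\in K(s)}\dist\big(x,K(s/q)\big).\]
Let $S_0=S\cap D$, a subset of every $K(s)$. Projection onto $S$ does not increase norms, so
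\begin{equation}\label{eq:domega}
K(s)\subseteq S_0+\omega(s)\Ball\quad\text{and}\quad d(s)\leq\omega(s).
\end{equation}

\textbf{Step 1: reduction to sublevel sets.} We claim that the function $h$ of Definition~\ref{def:modulus} satisfies $h(s)\leq2d(s)/s$. Let $x\in D$ with $s\leq f(x)<\eta$, and let $u\in\partial f(x)$. Let $y$ be the projection of $x$ onto $E=D\cap[f\leq s/2]$, and put
\[\lambda=\frac{s/2}{f(x)-s/2}\in(0,1],\qquad x'=y+\lambda(x-y).\]
By convexity $f(x')\leq s$, so $x'\in K(s)$. Since $K(s/q)\subseteq E$, we have $\lambda\norm{x-y}=\dist(x',E)\leq d(s)$. On the other hand, $\norm u\norm{x-y}\geq f(x)-s/2=s/(2\lambda)$. The claim follows.

Fix $t\in(0,\eta)$ and write $t_j=tq^{-j}$, $K_j=K(t_j)$, $d_j=d(t_j)$ and $\omega_j=\omega(t_j)$. As $h$ is nonincreasing,
\begin{equation}\label{eq:sumd}
\tilde\varphi(t)\leq\sum_{j\geq1}(t_{j-1}-t_j)h(t_j)\leq2q\sum_{j\geq1}d_j.
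\end{equation}
Let $\delta_j=\varphi(t_j)-\varphi(t_{j+1})$. Put $b_j=d_j$ if $d_j>2\delta_j$, and $b_j=0$ otherwise. Then
\begin{equation}\label{eq:sumb}
\sum_{j\geq1}d_j\leq2\varphi(t)+\sum_{j\geq1}b_j.
\end{equation}

\textbf{Step 2: a tail estimate.} Suppose that $b_j>0$, and let $x\in K_j$ attain $d_j$. By Lemma~\ref{lem:sublevel}, $x$ is within $\delta_j$ of each of the sets $A_i=D\cap[f_i\leq t_{j+1}]$, whose intersection is $K_{j+1}$. So Lemma~\ref{lem:edge} applies. For $n=1$ this is impossible; all $b_j$ then vanish and we are done.

Let $n\geq2$. Fix $k\geq1$ with $\omega_k>0$ and put $R=\sigma+\omega_k$. For $j\geq k$ we have $d_j\leq R$ by \eqref{eq:domega}, so Lemma~\ref{lem:edge} gives
\[c_n(Rb_j)^{n/2}\leq\vol(K_j+R\Ball)-\vol(K_{j+1}+R\Ball).\]
Since $S_0$ is convex and contains $0$, \eqref{eq:domega} yields $K_k+R\Ball\subseteq(1+\omega_k/R)(S_0+R\Ball)$. Summing over $j\geq k$, we find
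\[c_nR^{n/2}\sum_{j\geq k}b_j^{n/2}\leq\Big(\big(1+\tfrac{\omega_k}R\big)^n-1\Big)\vol(S_0+R\Ball)\leq2^n\frac{\omega_k}R\vol(2R\Ball).\]
With $\Omega=\omega^{2/n}(\sigma+\omega)^{1-2/n}$ and a constant $C_n$, this reads
\begin{equation}\label{eq:tail}
\Big(\sum_{j\geq k}b_j^{n/2}\Big)^{2/n}\leq C_n\Omega(t_k).
\end{equation}
By \eqref{eq:domega}, this also holds when $\omega_k=0$.

\textbf{Step 3: summation.} If $n=2$, then $\Omega=\omega$, and (i) follows from \eqref{eq:sumd}--\eqref{eq:tail} with $k=1$. Let $n\geq3$ and $k=2^l$ with $l\geq0$. H\"older's inequality and \eqref{eq:tail} give
\[\sum_{k\leq j<2k}b_j\leq C_nk^\gamma\Omega(t_k)\leq2C_n\int_{k/2}^k\Omega(te^{-u})u^{\gamma-1}\,du,\]
because $te^{-u}\geq t_k$ and $u^{\gamma-1}\geq k^{\gamma-1}$ for $0<u\leq k$. Summing over $l$ yields $\sum_{j\geq1}b_j\leq2C_n\I_\gamma\Omega(t)$. Together with \eqref{eq:sumd} and \eqref{eq:sumb}, this proves (ii). The statements on the KL property follow from Fact~\ref{fact:modulus}.
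\end{proof}

\begin{remark}\label{rem:convex}
(i) Let $S_i=\argmin f_i$, so that $S=\bigcap_iS_i$. If \eqref{eq:linreg} holds on $D$, then $\omega\leq\kappa\varphi$ by Lemma~\ref{lem:sublevel}. Concavity gives $\varphi(te^{-u})\geq e^{-u}\varphi(t)$, hence $\I_\gamma\varphi\geq\Gamma(\gamma)\varphi\geq\varphi$. If also $S=\{\bar x\}$, then Theorem~\ref{thm:convex}(ii) becomes
\begin{equation}\label{eq:fractional}
\tilde\varphi\leq C(1+\kappa)\,\I_{1-2/n}\varphi.
\end{equation}

(ii) Linear regularity asks much less than \eqref{eq:WW}. Indeed, let $v_i$ be normal to $S_i$ at $\bar x$. As $\lambda\to\infty$, the points $x_i=\operatorname{prox}_{\lambda f_i}(\bar x+v_i)$ tend to $\bar x$, and $(\bar x+v_i-x_i)/\lambda\in\partial f_i(x_i)$. So \eqref{eq:WW} gives $\norm{\sum_iv_i}\geq\alpha\sum_i\norm{v_i}$. This is transversality of the $S_i$, the classical sufficient condition for \eqref{eq:linreg}. When $S_1=\{\bar x\}$, condition \eqref{eq:linreg} is automatic, whereas transversality forces all other summands to be constant near $\bar x$.

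(iii) Suppose that $\bar x$ minimizes only the sum, and that $\sum_i\bar u_i=0$ for some $\bar u_i\in\partial f_i(\bar x)$. Then $\bar x$ is a common minimizer of the functions $f_i-\ip{\bar u_i}\cdot$, which have the same sum. The theorem applies once the KL assumption is placed on them.
\end{remark}

To show that Theorem~\ref{thm:convex} is sharp, fix $\varphi\in\Phi_\eta$ and $\tau\in(0,\eta)$. Call a pair of convex functions $f_1,f_2:\Rn\to\R$ \emph{admissible for $S$} if both have minimum $0$ and solution set $S$, and both have the KL property at each point of $S$ with respect to $\Rn$, $\tau$ and $\varphi$. The solution sets of such a pair satisfy \eqref{eq:linreg} with $\kappa=1$.

\begin{theorem}\label{thm:sharp}
Let $n\geq3$ and $\gamma=1-2/n$.
\begin{itemize}
\item[(i)] There is a pair admissible for $\{0\}$ such that the exact modulus of $f_1+f_2$ at $0$, with respect to $\Rn$ and $\tau$, satisfies $\tilde\varphi(\tau/2)\geq c\,\I_\gamma\varphi(\tau/2)$. Here $c>0$ depends only on $n$. If $\I_\gamma\varphi$ is infinite, then $f_1+f_2$ fails the KL property at $0$.
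\item[(ii)] Suppose that $n=3$ and $\I_{1/3}[\varphi^{2/3}]$ is infinite, or that $n\geq4$ and $\I_1\varphi$ is infinite. Then there is a pair admissible for a compact set $S$ whose sum fails the KL property at some point of $S$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\sigma=0$ for (i) and $\sigma=1$ for (ii). Write $z=(x,y)\in\R^{n-1}\times\R$, and let $S=\{(x,0):\norm x\leq\sigma\}$. Put $t_j=2^{-j}\tau$ and $R_k=2^{-k-3}\varphi(\tau)$. The sets
\[I_k=\{j\geq2:\ 4R_k<\varphi(t_j)\leq8R_k\},\qquad k\geq0,\]
split $\{2,3,\dots\}$ into consecutive finite intervals, some of which may be empty. Let $N_k=|I_k|$. Lemma~\ref{lem:construction} supplies constants $a,b$, numbers $\varepsilon_k$, sets $J_k\subseteq I_k$, a convex function $g$, points $p_j$ and subgradients $w_j$.

Continue $\varphi|_{[0,\tau]}$ affinely to $[0,\infty)$ with slope $\varphi'_-(\tau)$. The inverse $r$ of this extension is convex and increasing. With $M=4/\varphi'_-(\tau)$, define the convex functions
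\[G(z)=r\big(2\dist(z,S)\big),\qquad f_1(z)=\max\{g(x)-My,\,G(z)\},\qquad f_2(z)=\max\{My,\,G(z)\}.\]

\textbf{Step 1: the pair is admissible.} Write $f_i=\max\{H_i,G\}$. Since $H_i$ vanishes on $S$, the function $f_i$ has minimum $0$ and solution set $S$. Let $t=f_i(z)\in(0,\tau)$, and let $\bar z$ be the projection of $z$ onto $S$.

If $G(z)=t$, then each $u''\in\partial G(z)$ is a positive multiple of $z-\bar z$, with $\norm{u''}\geq2r'_-(\varphi(t))=2/\varphi'_-(t)$. If $H_i(z)=t$, then each $u'\in\partial H_i(z)$ satisfies $\norm{u'}\geq M\geq2/\varphi'_-(t)$ and $\ip{u'}{z-\bar z}\geq t>0$. If both pieces are active, then $\ip{u'}{u''}\geq0$, so every convex combination of $u'$ and $u''$ has norm at least $\sqrt2/\varphi'_-(t)$. By the formula for the subdifferential of a maximum, \eqref{eq:KL} holds in all cases.

\textbf{Step 2: small subgradients of $f=f_1+f_2$.} For $j\in J_k$ let $z_j=(p_j,t_j/M)$. Then
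\[\dist(z_j,S)\leq R_k+t_j\varphi'_-(\tau)/4\leq\varphi(t_j)/2,\]
so $G(z_j)\leq t_j$. Since $g(p_j)=2t_j$, we get $f_1(z_j)=f_2(z_j)=t_j$. Thus the inequality $f(x,y)\geq g(x)$, which holds everywhere, is an equality at $z_j$. It follows that $(w_j,0)\in\partial f(z_j)$. This subgradient has norm $2t_j/\varepsilon_k$.

Consider the exact modulus of $f$ at a point of $S$ with respect to some $U$ and $\eta'$. We have shown that
\begin{equation}\label{eq:lower}
\int_{t_j}^{2t_j}h(s)\,ds\geq\frac{\varepsilon_k}2\quad\text{whenever }j\in J_k,\ z_j\in U\text{ and }2t_j<\eta'.
\end{equation}
These intervals do not overlap. Let $\Sigma=\sum_kN_k\varepsilon_k$, the sum being over nonempty blocks. For each such $k$, either $|J_k|\geq N_k/2$ or $N_k\varepsilon_k\leq b(k+1)R_k$. Hence, with $C$ depending only on $n$,
\begin{equation}\label{eq:Sigma}
\Sigma\leq2\sum_k|J_k|\varepsilon_k+C\varphi(\tau).
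\end{equation}
If $f$ has the KL property at every point of $S$, then $\Sigma<\infty$. Indeed, finitely many of the corresponding open neighborhoods cover $S$, and they contain all but finitely many $z_j$. For each of them, \eqref{eq:lower} and Fact~\ref{fact:modulus} show that the points $z_j$ it contains contribute a finite amount to $\sum_k|J_k|\varepsilon_k$.

\textbf{Step 3: comparison with the integrals.} For $u\in[(j-2)\ln2,(j-1)\ln2]$ we have $\frac\tau4e^{-u}\leq t_j$. As $j$ runs through $I_k$, these intervals form one interval of length at most $N_k$. Therefore, for $p>0$ and $\beta\in(0,1]$,
\begin{equation}\label{eq:integral}
\I_\beta[\varphi^p](\tau/4)\leq\frac1\beta\sum_k(8R_k)^pN_k^\beta.
\end{equation}

In case (i), $N_k\varepsilon_k=aR_kN_k^\gamma$, so
\[\I_\gamma\varphi(\tau/2)\leq2\,\I_\gamma\varphi(\tau/4)\leq\frac{16}{a\gamma}\Sigma.\]
If $\I_\gamma\varphi$ is infinite, Step 2 shows that $f$ fails the KL property at $0$, and \eqref{eq:lower} gives $\tilde\varphi(\tau/2)=\infty$. Otherwise we use the bound $\Sigma\leq4\tilde\varphi(\tau/2)+C\varphi(\tau)$, which follows from \eqref{eq:lower} and \eqref{eq:Sigma}. If the first term is the larger one, the pair $(f_1,f_2)$ proves (i). If not, we take the admissible pair $(G,G)$ instead. Its sum has exact modulus $t\mapsto\varphi(t/2)/2$, whose value at $\tau/2$ is at least $\varphi(\tau)/8$.

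In case (ii), $N_k\varepsilon_k\geq a\min\{N_kR_k,R_k^{2/n}N_k^\gamma\}$, and it suffices to show that $\Sigma=\infty$. For $n\geq4$ we have $\gamma\geq2/n$, so this minimum is at least $\min\{N_kR_k,1\}$, while $\sum_kN_kR_k=\infty$ by \eqref{eq:integral}. For $n=3$, \eqref{eq:integral} gives $\sum_kR_k^{2/3}N_k^{1/3}=\infty$. An index with $N_kR_k<R_k^{2/3}N_k^{1/3}$ satisfies $R_k^{2/3}N_k^{1/3}<R_k^{1/2}$, so such indices contribute a finite amount to this series. The remaining indices force $\Sigma=\infty$.
\end{proof}

\begin{corollary}\label{cor:table}
Fix $n\geq1$, $m\geq2$ and $\varphi\in\Phi_\eta$. Consider all proper lsc convex $f_1,\dots,f_m$ on $\Rn$ with a common minimizer $\bar x$, such that the solution sets are linearly regular at $\bar x$ and each $f_i$ is desingularized at $\bar x$ by a restriction of $\varphi$. Every such sum has the KL property at $\bar x$ if and only if $\varphi$ satisfies the condition in the right column of Table~\ref{tab}. For the sums whose only minimizer is $\bar x$, the same holds with the left column.
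\end{corollary}

\begin{proof}
On a small ball $D$ we have $\omega\leq\kappa\varphi$, by Remark~\ref{rem:convex}(i). Sufficiency then follows from Theorem~\ref{thm:convex}, except in the lower right entry. That entry is the known condition \eqref{eq:Dini}; its sufficiency also follows from \eqref{eq:domega} and \eqref{eq:sumd}. Necessity follows from Theorem~\ref{thm:sharp}, with $f_3=\dots=f_m=0$.
\end{proof}

We close with two examples. The first shows how the answer depends on the dimension.

\begin{example}
Let $\varphi(t)=\ln^{-p}(1/t)$ for small $t$, where $p>0$. This function desingularizes $\exp(-|x|^{-1/p})$, and \eqref{eq:Dini} requires $p>1$. By Corollary~\ref{cor:table}, the convex sum rule holds at unique minimizers exactly when $p>1-2/n$. For arbitrary solution sets it holds for every $p$ if $n\leq2$, exactly for $p>1/2$ if $n=3$, and exactly for $p>1$ if $n\geq4$. The choice $p=1/2$ is the example used in \cite{WW} to go beyond KL exponents. For it, the rule at unique minimizers is true in $\R^3$ and false in $\R^4$.
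\end{example}

The second shows that Theorem~\ref{thm:convex}(i), which needs no linear regularity, has no analogue in $\R^3$, even for $\varphi(t)=t$.

\begin{example}
Let $g:\R^2\to\R$ be a convex function with minimum $0$ that fails the KL property at a minimizer $\bar x$; see \cite[Section 4.3]{BDLM}. Put $f_1(x,y)=\max\{g(x)-y,0\}$ and $f_2(x,y)=\max\{y,0\}$. Wherever $f_i>0$, its subgradients have last coordinate $\pm1$. So $\varphi(t)=t$ desingularizes both functions at $(\bar x,0)$. However, $(f_1+f_2)(x,y)\geq g(x)$, with equality for $y=0$. Thus $\partial g(x)\times\{0\}\subseteq\partial(f_1+f_2)(x,0)$, and the sum fails the KL property at $(\bar x,0)$.
\end{example}

\section{Conclusion}\label{sec:concl}
For general summands, a lower bound on the ratio $\norm{\sum_iu_i}/\sum_i\norm{u_i}$ leads to the optimal desingularizing function \eqref{eq:psi}. For convex summands with a common minimizer no such bound is needed, and Table~\ref{tab} says exactly when the KL property survives addition under linear regularity. Two questions remain open here.
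\begin{itemize}
\item Theorem~\ref{thm:optimal} proves optimality under the hypotheses of Theorem~\ref{thm:general}. What is the best constant under the stronger condition \eqref{eq:WW}?
\item The summands in Theorem~\ref{thm:sharp} are nonsmooth. Does Table~\ref{tab} stay the same for $C^k$ summands? The interpolation method of \cite{BP} may be relevant.
\end{itemize}

\appendix
\section{Appendix: supplementary lemmas}

\begin{lemma}\label{lem:gauge}
Let $m\geq2$, $\alpha\in(0,1]$ and $a\in[0,\infty)^m$.
\begin{itemize}
\item[(i)] If $\norm{u_i}\geq a_i$ for all $i$ and $\norm{\sum_iu_i}\geq\alpha\sum_i\norm{u_i}$, then $\norm{\sum_iu_i}\geq\nu_\alpha(a)$.
\item[(ii)] There are $u_i\in\R^2$ with $\norm{u_i}\geq a_i$ and $\norm{\sum_iu_i}=\alpha\sum_i\norm{u_i}=\nu_\alpha(a)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $u=\sum_iu_i$. Clearly $\norm u\geq\alpha\sum_ia_i$. For each $j$, the triangle inequality gives $2a_j\leq2\norm{u_j}\leq\norm u+\sum_i\norm{u_i}\leq(1+1/\alpha)\norm u$.

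(ii) Let $\rho=\nu_\alpha(a)$ and $\mu=(1+\alpha)\rho/(2\alpha)$. Then $a_i\leq\mu$ and $\sum_ia_i\leq\rho/\alpha\leq m\mu$. So we can choose $b_i\in[a_i,\mu]$ with $\sum_ib_i=\rho/\alpha$. The numbers $b_1,\dots,b_m,\rho$ add up to $2\mu$, and none exceeds $\mu$. They are therefore the side lengths of a closed, possibly degenerate, planar polygon. Let $u_1,\dots,u_m$ be its first $m$ edge vectors.
\end{proof}

The next lemma is known for differentiable $\varphi$; compare \cite[Corollary 4]{BDLM} and \cite[Theorem 5]{BNPS}. We prove the local version that we use.

\begin{lemma}\label{lem:sublevel}
Let $g:\Rn\to\overline\R$ be lsc and convex with $g(0)=\min g=0$. Suppose that $g$ has the KL property at $0$ with respect to $D$, $\eta$ and $\varphi$, where $D$ is a closed ball centered at $0$. If $0\leq s<t<\eta$ and $x\in D\cap[g\leq t]$, then $\dist(x,D\cap[g\leq s])\leq\varphi(t)-\varphi(s)$.
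\end{lemma}

\begin{proof}
Let $s>0$ and $0<\lambda<1/\varphi'_-(s)$. The coercive function $\max\{g,s\}+\lambda\norm{\cdot-x}$ has a minimizer $z$, and
\[\max\{g(z),s\}+\lambda\norm{z-x}\leq t.\]
Suppose that $g(z)>s$. Then $g>s$ near $z$, so $z$ minimizes $g+\lambda\norm{\cdot-x}$. Hence some $u\in\partial g(z)$ has $\norm u\leq\lambda$ and, if $z\neq x$, is a positive multiple of $x-z$. Since $\ip uz\geq g(z)>0$, we obtain $\norm z\leq\norm x$, so $z\in D$. Now \eqref{eq:KL} gives $1\leq\varphi'_-(g(z))\lambda\leq\varphi'_-(s)\lambda<1$, a contradiction.

Thus $g(z)\leq s$ and $\norm{z-x}\leq(t-s)/\lambda$. Projection onto $[g\leq s]$ maps $D$ into $D$, so letting $\lambda\uparrow1/\varphi'_-(s)$ gives $\dist(x,D\cap[g\leq s])\leq\varphi'_-(s)(t-s)$. Apply this estimate successively along a partition of $[s,t]$, and let the mesh tend to zero. This yields the bound $\int_s^t\varphi'_-=\varphi(t)-\varphi(s)$. The case $s=0$ follows by compactness of $D$ and lower semicontinuity.
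\end{proof}

The last lemma builds a convex function whose sublevel sets lose one small cap at a time. The idea comes from the planar counterexample of \cite[Section 4.3]{BDLM}; we need a quantitative version in every dimension, with prescribed function values.

\begin{lemma}\label{lem:construction}
For each $n\geq3$ there are $a\in(0,1/4]$ and $b\geq1$ with the following property. Let $\sigma\geq0$, $\tau>0$, $R_0>0$, $t_j=2^{-j}\tau$ and $R_k=2^{-k}R_0$. Split $\{2,3,\dots\}$ into consecutive finite intervals $I_0,I_1,\dots$ of cardinalities $N_k\geq0$. For $N_k\geq1$ put
\[\varepsilon_k=a\min\big\{R_k,\ R_k^{2/n}(\sigma+R_k)^{1-2/n}N_k^{-2/n}\big\}.\]
Let $J_k$ consist of the last $\lceil N_k/2\rceil$ elements of $I_k$ if $N_k\geq b(k+1)$, and let $J_k=\varnothing$ otherwise. Then there is a convex $g:\R^{n-1}\to[0,\infty)$, vanishing on $\sigma\Ball$, such that for all $k$ and $j\in J_k$ there are $p_j$ and $w_j\in\partial g(p_j)$ with
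\[\norm{p_j}\leq\sigma+R_k,\qquad g(p_j)=2t_j,\qquad\norm{w_j}=2t_j/\varepsilon_k.\]
\end{lemma}

\begin{proof}
Fix $k$ with $N_k\geq1$, and let $\Delta=2\sqrt{\varepsilon_k/(\sigma+R_k)}\leq1$. A maximal $\Delta$-separated subset $W_k$ of the unit sphere of $\R^{n-1}$ has at least $c\Delta^{2-n}$ elements, with $c=c(n)>0$. Consider the radii
\[\rho=\sigma+R_k-i\varepsilon_k,\qquad0\leq i<\lfloor R_k/(2\varepsilon_k)\rfloor.\]
There are at least $R_k/(4\varepsilon_k)$ of them. For each such $\rho$ and distinct $v,v'\in W_k$,
\begin{equation}\label{eq:caps}
\rho-\varepsilon_k\geq\sigma+R_{k+1},\qquad\ip{v'}{\rho v}\leq\rho(1-\Delta^2/2)\leq\rho-\varepsilon_k.
\end{equation}
The number of points $\rho v$ is at least $2^{-n}cR_k(\sigma+R_k)^{n/2-1}\varepsilon_k^{-n/2}\geq2^{-n}ca^{-n/2}N_k$. Choose $a$ so that this is at least $N_k$. Then choose $b$ so that $N\geq b(k+1)$ implies $2^kN/a\leq2^{N/2}$. Since $\varepsilon_k\geq aR_k/N_k$, we have
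\begin{equation}\label{eq:gap}
R_0/\varepsilon_k\leq2^{N_k/2}\quad\text{whenever }J_k\neq\varnothing.
\end{equation}

Assign distinct points $p_j=\rho_jv_j$ of the above form to the indices $j\in J_k$ in increasing order. Start with the largest radius, and exhaust each radius before passing to the next. Then $\rho_j-\rho_l\leq(l-j)\varepsilon_k$ for $j\leq l$ in $J_k$. Let $J=\bigcup_kJ_k$ and define
\[\ell_l(x)=\frac{2t_l}{\varepsilon_k}\big(\ip{v_l}x-\rho_l+\varepsilon_k\big)\quad(l\in J_k),\qquad g=\sup\big(\{0\}\cup\{\ell_l:l\in J\}\big).\]
For $l\in J_k$ we have $l\geq N_k/2$, so \eqref{eq:gap} bounds the slope of $\ell_l$ by $2\tau/R_0$. By \eqref{eq:caps}, $\ell_l\leq0$ on $\sigma\Ball$. Thus $g$ is finite and convex, and it vanishes on $\sigma\Ball$.

Clearly $\ell_j(p_j)=2t_j$. It remains to check that $\ell_l(p_j)\leq2t_j$ for $l\in J_k$ and $j\in J\setminus\{l\}$, for then $g(p_j)=2t_j$ and we can take $w_j=\nabla\ell_j$.

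\textbf{Case 1:} $j>l$. Either $p_j$ and $p_l$ have the same radius and different directions, or $\rho_j\leq\rho_l-\varepsilon_k$. By \eqref{eq:caps}, $\ell_l(p_j)\leq0$ in both situations.

\textbf{Case 2:} $j<l$ and $j\in J_k$. Then $\ell_l(p_j)\leq2t_l(l-j+1)\leq2t_l2^{l-j}=2t_j$.

\textbf{Case 3:} $j<l$ and $j\notin J_k$. Then $j$ precedes all of $I_k$, so $l-j\geq N_k/2$. Since $\rho_j\leq\sigma+R_0$ and $\rho_l-\varepsilon_k\geq\sigma$, \eqref{eq:gap} gives $\ell_l(p_j)\leq2t_lR_0/\varepsilon_k\leq2t_l2^{N_k/2}\leq2t_j$.
\end{proof}

\end{document}
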